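\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[algoruled]{algorithm2e}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\lead}{\mathrm{lead}}
\newcommand{\est}{\mathrm{est}}
\newcommand{\ROPT}{R_{\rm OPT}}
\newcommand{\MR}{MR$(M_G,M_L)$}

\title{Polylogarithmic Diameter and $k$-Center Approximation\\
in Linear Space and $O(\log\Delta+\log\log n)$ MapReduce Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized MapReduce algorithm that approximates the diameter
$\Delta$ of any connected undirected $n$-node graph, with polynomially
bounded positive integer weights, within a factor $O(\log^{2+\eta}n)$.
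It uses linear global space, $O(n^\epsilon)$ local space, and
$O(\log R+\log\log n)$ rounds, with high probability. Here
$\epsilon,\eta\in(0,1)$ are arbitrary constants and $R\le\Delta$ is the
optimal radius of a clustering with $n^{\epsilon/2}$ centers. The same
bounds hold for single-source distances and for building a distance
oracle of size $O(n)$. They also hold for $k$-center, for every $k$, with
$R$ replaced by the optimal $k$-center radius. No assumption on the
doubling dimension is needed, and no machine has near-linear memory.

The number of rounds is thus logarithmic in the cluster radius, whereas
it was linear in the radius for earlier clustering-based algorithms. On
sparse graphs it matches the standard bound for connectivity. More
generally, for $2\le\kappa\le\log n$ and graphs with $m$ edges, we build an
oracle of stretch $O(\kappa^{2+\eta})$ in $O(\log\Delta+\log\kappa)$ rounds
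and $O(m+n^{1+1/\kappa})$ global space.
\end{abstract}

\section{Introduction}

Distances are expensive to compute on platforms where each machine holds
only a small part of a graph. Breadth-first search (BFS) needs linear
space, but its number of rounds is proportional to the diameter $\Delta$.
Repeated squaring needs $O(\log\Delta)$ rounds, but at least quadratic
space. It is natural to ask whether an approximation algorithm can have
the space of the first method and the rounds of the second.

Ceccarello, Pietracaprina, Pucci and Upfal \cite{CPPU15} took a first step.
They partition the graph into few clusters of nearly optimal radius and
work on the quotient graph. This gives $O(\log^3 n)$-approximations to the
diameter and to $k$-center in linear space. Their clusters grow by one
edge per round, so the number of rounds is at least the cluster radius.
The gain over BFS is substantial when the doubling dimension is small,
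but the number of rounds is still polynomial in $n$ on a mesh, and there is
no gain on an expander.

Two later developments leave the question open. Single-source distances
can be $(1+\xi)$-approximated in polylogarithmically many rounds
\cite{ASZ20,Li20}. These algorithms use superlinear space, and their
bounds are no better than that of BFS on graphs of logarithmic diameter.
Connectivity can be solved in linear space and $O(\log\Delta+\log\log n)$
rounds \cite{BDELM19}. However, the diameter estimate obtained in that line
of work is only guaranteed to be at most $\Delta^{O(\log\log n)}$
\cite{ASSWZ18}.

We show that polylogarithmic approximations can be had with the resources
used for connectivity. All results are for undirected graphs with
polynomially bounded positive integer weights. They use $O(n^\epsilon)$
local space and hold with high probability, for any constants
$\epsilon,\eta\in(0,1)$. Let $\ROPT(k)$ be the optimal $k$-center radius.
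On a connected graph, in linear global space, we obtain:
\begin{itemize}
\item an $O(\log^{2+\eta}n)$-approximation to $k$-center, for any $k<n$, in
$O(\log\ROPT(k)+\log\log n)$ rounds;
\item an $O(\log^{2+\eta}n)$-approximation to the diameter and to
single-source distances, and a distance oracle of size $O(n)$ with the
same stretch, in $O(\log R+\log\log n)$ rounds, where
$R=\ROPT(\lfloor n^{\epsilon/2}\rfloor)\le\Delta$.
\end{itemize}
These round bounds are always $O(\log n)$, and they are $O(\log\log n)$ when
the diameter is polylogarithmic. They can also be $o(\log\Delta)$. For an
expander attached to a path of $n^{\epsilon/2}$ nodes, the diameter is
polynomial but $R=O(\log n)$.

More space gives better approximations. With $O(m+n^{1+1/\kappa})$ global
space, for $2\le\kappa\le\log n$, we build an oracle of stretch
$O(\kappa^{2+\eta})$ in $O(\log\Delta+\log\kappa)$ rounds. In particular, if
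$m\ge n^{1+\Omega(1)}$, the diameter is approximated within a constant
factor in linear space and $O(1+\log\Delta)$ rounds.

The algorithm contracts the graph in $O(\log\log n)$ stages. As nodes become
fewer, each can afford a longer list of nearby centers. There are two
difficulties. The first is that distortions multiply across stages. We
design a stage which, with lists of length $b$, divides the number of nodes
by $b^{\Omega(t)}$ at a distortion of only $O(t^2)$. A large constant $t$
then gives the exponent $2+\eta$. The second is that each stage needs about
$\log\Delta$ rounds, and the number of edges need not decrease from one
stage to the next. Running the stages in turn would lose a factor
$\log\log n$ in rounds, and storing all their graphs would lose it in space.
We arrange that the output of a stage up to weight $2^j$ depends only on
its input up to weight $2^j$, and that each input edge is needed only
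briefly. The stages then run as a pipeline through which the edges pass.

Section~\ref{sec:previous} reviews earlier work.
Section~\ref{sec:clustering} defines the hierarchy and applies it to
$k$-center. Section~\ref{sec:diameter} derives the distance and diameter
estimates. Section~\ref{sec:mr} gives the pipelined implementation and the
main theorems, and Section~\ref{sec:conclusions} concludes.

\section{Previous work}\label{sec:previous}

Meyer \cite{Meyer08} estimated the diameter through a quotient graph in
external memory. Ceccarello et al.\ \cite{CPPU15} made the approximation
factor independent of the number of clusters, and later treated weighted
graphs \cite{CPPU16}. The last step of our diameter algorithm follows
their strategy.

Andoni, Song, Stein, Wang and Zhong \cite{ASSWZ18} solved connectivity in
$O(\log\Delta\cdot\log\log n)$ rounds by letting the space per node grow
doubly exponentially. We use the same schedule. Behnezhad et al.\
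\cite{BDELM19} replaced the product by a sum, by letting nodes advance at
different speeds. Our pipeline serves the same purpose while retaining
distances. It is close in spirit to the concurrent threads of Chong, Han
and Lam \cite{CHL01}.

Andoni, Stein and Zhong \cite{ASZ20} introduced \emph{subemulators}, which
preserve the distances among sampled leaders. By iterating them they
obtained polylogarithmic stretch in polylogarithmic depth. Each of our
stages outputs a graph of this kind. Dinitz and Nazari \cite{DN19} build
constant-stretch distance sketches with sublinear local space in
polylogarithmically many rounds.

Distances can be approximated in $\mathrm{poly}(\log\log n)$ rounds if at
least one machine has near-linear memory \cite{BDGMN21,DM24,CQ26}. With one
such machine, Chang and Quek \cite{CQ26} obtain stretch $O(\kappa^2)$, for
constant $\kappa$, in $\tilde O(m+n^{1+1/\kappa})$ space and
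$O((\log\log n)^2)$ rounds. The large machine stores a spanner or an
emulator, which is not possible in our setting.

Several of our building blocks are adapted from known ones. Procedure
{\tt GROW} is a truncated form of the clustering of Baswana and Sen
\cite{BS07}, analyzed by the pivot argument of Thorup and Zwick
\cite{TZ05}. Taking many such steps between contractions is an idea of
Biswas et al.\ \cite{BDGMN21}. Procedure {\tt SHORTCUT} is a sampling-based
hopset construction in the tradition of \cite{Cohen00,EN19,HP19}. Path
doubling with truncated lists appears in \cite{CDKL19,ASZ20}. The reduction
of $k$-center to separated sets is due to Hochbaum and Shmoys \cite{HS85},
and the ruling-set routine combines \cite{GV07,Linial92,AGLP89}. Our
contribution is a stage that can be iterated with small distortion and
pipelined within linear space.

\section{Clustering algorithm}\label{sec:clustering}

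Let $G=(V,E)$ be an undirected graph with $n$ nodes, $m$ edges, and positive
integer weights bounded by $n^{O(1)}$. It need not be connected unless we
say so. For a multiset $X$ of weighted edges, $\dist_X(u,v)$ is the length
of a shortest walk from $u$ to $v$ in $X$, and $\dist_X^h(u,v)$ is the same
minimum over walks of at most $h$ edges. We write $\dist$ for distances in
$G$. Logarithms are binary, and the \emph{scale} of a weight $w\ge1$ is
$\lceil\log w\rceil$. Hidden constants may depend on $\epsilon$ and $\eta$,
and $n$ is assumed to be sufficiently large.

The construction creates auxiliary nodes, called \emph{copies}. Every node
has a \emph{home} in $V$. A node of $V$ is its own home, and a copy of $z$
has the home of $z$. Every edge that we create will be \emph{sound}: its
weight is at least the distance in $G$ between the homes of its endpoints.
In each case this is immediate from the triangle inequality. Loops are
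omitted from the edge sets returned by our procedures.

This section only defines the objects to be computed. The order of
computation is the subject of Section~\ref{sec:mr}.

\subsection{Selecting centers and growing clusters}

Fix a list length $b\ge2$ and a number of steps $t$. The basic operation,
Algorithm~\ref{alg:sample}, takes a set $U$ of nodes, a set $S$ of centers,
and costs $c(v,z)\in\mathbb N\cup\{\infty\}$, with $c(v,z)\ge1$ for $z\ne v$.

\begin{algorithm}[ht]
\caption{{\tt SAMPLE}$(U,S,c)$}\label{alg:sample}
\DontPrintSemicolon
For $v\in U$, let the list $B(v)$ hold the first $b$ centers of finite cost
$c(v,\cdot)$, ordered by cost and then by identifier (all of them, if there
are fewer). A list of $b$ entries is \emph{full}, and its scale is that of
its largest cost\;
Mark each center independently with probability $b^{-1/2}$\;
\ForEach{$v\in U$}{
\uIf{$B(v)$ contains a marked center}{
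let the \emph{pivot} $p(v)$ be the first one, and $D(v)\gets c(v,p(v))$\;}
\uElseIf{$B(v)$ is full, of scale $j$}{
let $z\in B(v)$ occur in the most full lists of scale $j$ (ties by identifier)\;
let $p(v)$ be a copy of $z$, one copy being created per pair $(z,j)$\;
$D(v)\gets$ the largest cost in $B(v)$\;}
\Else{$v$ has no pivot, and $D(v)\gets\infty$\;}
}
\Return the set $S'$ of marked centers and new copies, the edges $\{v,z\}$ of
weight $c(v,z)$ for $z\in B(v)$, and the edges $\{v,p(v)\}$ of weight $D(v)$\;
\end{algorithm}

If a center of finite cost is missing from $B(v)$, then the list is full
and $D(v)$ is at most its largest cost. Therefore
\begin{equation}\label{eq:list}
c(v,z)<D(v)\quad\Longrightarrow\quad z\in B(v).
\end{equation}

Procedure {\tt GROW}$(U,X)$ takes a weighted multigraph $X$ on $U$, possibly
with loops of weight zero. It sets $S_0=U$, $p_0(v)=v$ and $D_0(v)=0$. For
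$s=0,\dots,t-1$ it calls {\tt SAMPLE}$(U,S_s,c_s)$ with
\[
c_s(v,z)=\min\{\,w+D_s(u):\ \{v,u\}\in X\text{ has weight }w,\ p_s(u)=z\,\}.
\]
The call gives lists $B_s$, pivots $p_{s+1}$, values $D_{s+1}$ and centers
$S_{s+1}$. The procedure returns $S_t$ and the edges of all the calls. In
its \emph{frugal} variant, the minimum includes only the terms with
$D_s(u)\le sw$.

\begin{definition}
Nodes $u,v$ are \emph{linked at cost $x$} if, for some $s<t$, we have
$p_s(u)\in B_s(v)$ and $D_s(u)+c_s(v,p_s(u))\le x$, or if the same holds
with $u$ and $v$ exchanged.
\end{definition}
Such nodes are joined by a walk of length at most $x$ that consists of at
most two returned edges.

\begin{lemma}\label{lem:grow}
In both variants of {\tt GROW}, for every edge $\{u,v\}\in X$ of weight $w$,
either $u,v$ are linked at cost $2tw$, or $D_t(u),D_t(v)\le tw$.
\end{lemma}
\begin{proof}
Suppose that they are not linked at cost $2tw$. We show by induction that
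$D_s(u),D_s(v)\le sw$, which is true for $s=0$. If it holds for $s<t$, then
$c_s(v,p_s(u))\le(s+1)w$ in both variants. Since $(2s+1)w\le2tw$, we must
have $p_s(u)\notin B_s(v)$. By \eqref{eq:list}, $D_{s+1}(v)\le(s+1)w$. The
argument for $u$ is symmetric.
\end{proof}

\subsection{Shortening paths}

Procedure {\tt SHORTCUT}$(H,\xi)$ takes a weighted graph $H$ and an accuracy
$\xi\in(0,1]$. Let
\[
K=\lceil4t/\xi\rceil,\qquad \beta_0=1,\qquad
\beta_{s+1}=2K(\beta_s+1)+2,\qquad \beta=\beta_t .
\]
Initially $F_0=H$ and $S_0$ is the node set of $H$. For $s=0,\dots,t-1$,
consider the complete graph on $S_s$ with weights $\dist^{\beta_s}_{F_s}$,
and let $c_s$ be its shortest-path metric. The procedure calls
{\tt SAMPLE}$(S_s,S_s,c_s)$, takes the returned centers as $S_{s+1}$, and adds
the returned edges to $F_s$ to form $F_{s+1}$. It returns $F_t$ and $S_t$.

\begin{lemma}\label{lem:shortcut}
Any two nodes $u,v$ connected in $H$ are joined in $F_t$ by a walk of length
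at most $(1+\xi)\dist_H(u,v)$ that can be cut, at nodes of $S_t$, into pieces
of at most $\beta$ edges.
\end{lemma}
\begin{proof}
We prove the statement for $F_s,S_s,\beta_s$ with factor $(1+2/K)^s$. This
suffices because $(1+2/K)^t\le e^{\xi/2}\le1+\xi$. For $s=0$ take a shortest
path.

Let $W$ be the walk for $s$, with cut points $x_1,\dots,x_{q-1}\in S_s$, and
put $x_q=v$. If there are no cut points, keep $W$. Otherwise keep its first
piece and divide the rest into \emph{legs}, starting from $x_1$. Let $D$ be
given by the current call of {\tt SAMPLE}. For a leg starting at $x_a$, let
$x_{a'}$ be the last of $x_a,\dots,x_{q-1}$ whose distance from $x_a$ along $W$
is less than $D(x_a)$, with $a'=a$ if there is none. The leg ends at
$x_{a'+1}$. Unless it is the last leg, its length is at least $D(x_a)$. The
part from $x_a$ to $x_{a'}$ has length at least $c_s(x_a,x_{a'})$. By
\eqref{eq:list} it can be replaced by at most one edge of $F_{s+1}$, without
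increasing the length. Every leg then has at most $\beta_s+1$ edges.

Group the legs other than the last into blocks of $K$ consecutive legs,
leaving fewer than $K$ over. In each block, some leg starts at a node $x$ for
which $D(x)$ is at most $1/K$ of the original length of the block. Insert
there a round trip to the pivot of $x$, which lies in $S_{s+1}$. The new walk
is at most $1+2/K$ times as long as $W$. Cutting it at the inserted pivots
leaves pieces of at most $2K(\beta_s+1)+2$ edges.
\end{proof}

\subsection{The hierarchy}

A stage, Algorithm~\ref{alg:stage}, replaces a graph $(U,X)$ by a graph on
fewer nodes. There is no room to send lists along all edges of $X$. The
first step therefore extracts a sparse graph $H$, and forwards to the next
stage the edges that $H$ may not represent. The remaining steps contract
$H$.

\begin{algorithm}[ht]
\caption{{\tt STAGE}$(U,X,b)$}\label{alg:stage}
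\DontPrintSemicolon
\nl Run the frugal {\tt GROW}$(U,X)$, obtaining edges $H$ and centers $T_1$.
For every edge $\{u,v\}\in X$ of weight $w$ with $D_t(u),D_t(v)\le tw$,
\emph{forward} an edge $\{p_t(u),p_t(v)\}$ of weight $(2t+1)w$\;
\nl Regard $H$ as a graph on $U$ and the copies just created. Run
{\tt SHORTCUT}$(H,1)$, obtaining $F\supseteq H$ and centers $T_2$\;
\nl Run {\tt GROW} on the nodes of $F$, with an edge of weight
$\dist_F^\beta(x,y)$ whenever this is finite, including $x=y$. Let $T_3$ be
the returned centers, and let $F'$ be $F$ together with the returned edges\;
\nl Let $T=T_1\cup T_2\cup T_3$. For every node $x$, let
$\rho(x)=\dist_{F'}^{\beta}(x,T)$ and $r(x)=\dist_{F'}^{\beta+3}(x,T)$. If
$r(x)<\infty$, let $\lead(x)$ be the node of $T$ of least identifier that
attains $r(x)$\;
\nl Let $X^+$ consist of the forwarded edges and, for every edge
$\{x,y\}\in F'$ of weight $w$ whose endpoints have leaders, a \emph{leader
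edge} $\{\lead(x),\lead(y)\}$ of weight $r(x)+w+r(y)$\;
\Return $(T,X^+)$\;
\end{algorithm}

Note that $r(x)\le\rho(x)$, and that every node of $T$ is its own leader.
Unless stated otherwise, the word ``linked'' and the symbols
$B_s,c_s,p_s,D_s$ now refer to Step~3. Since $p_t(x)\in T$, we have
$\rho(x)\le D_t(x)$. Put $C=240t^2$.

\begin{lemma}\label{lem:stage}
Let $u,v\in U$ and $\dist_X(u,v)\le\lambda$.
\begin{enumerate}
\item[(a)] If $\rho(u)>10t^2\lambda$, then $\dist_F^\beta(u,v)\le10t\lambda$
and $u,v$ are linked at cost $20t^2\lambda$.
\item[(b)] If $\rho(u),\rho(v)\le10t^2\lambda$, then
$\dist_{X^+}(\lead(u),\lead(v))\le C\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
For nodes $x,y$ of $H$, say that $y$ is \emph{close to} $x$ if
$2t\,\dist_H(x,y)<\rho(x)$. We first show that in this case
\begin{equation}\label{eq:close}
\dist_F^\beta(x,y)\le2\,\dist_H(x,y),\quad\text{and $x,y$ are linked at cost }
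4t\,\dist_H(x,y).
\end{equation}
The walk of Lemma~\ref{lem:shortcut} has length less than $\rho(x)$. Its first
piece therefore cannot end in $T_2$, so it is the only piece. This gives the
inequality. Since $D_t(x)\ge\rho(x)>t\,\dist_F^\beta(x,y)$,
Lemma~\ref{lem:grow} gives the link.

Next we show that, if $x,y$ are connected in $H$ and $\rho(y)<\infty$, then $x$
has a leader and
\begin{equation}\label{eq:leaders}
\dist_{X^+}(\lead(x),\lead(y))\le40t\,\dist_H(x,y)+4\rho(y).
\end{equation}
Divide a shortest path from $x$ to $y$ in $H$ into segments, as follows. Let
$a\ne y$ be the start of the current segment, and let $\ell$ denote the
length of that segment.

If $y$ is not close to $a$, end the segment at the first node after $a$ that
is not close to $a$. Then $\rho(a)\le2t\ell$. The preceding node is $a$ or is
close to $a$. By \eqref{eq:close}, the segment can be replaced by at most
three edges of $F'$, of total length at most $4t\ell$. Every endpoint of
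these edges has $r\le\rho(a)+4t\ell\le6t\ell$, because $r$ allows three more
edges than $\rho$. The corresponding leader edges have total weight at most
$4t\ell+6\cdot6t\ell=40t\ell$.

If $y$ is close to $a$, end the segment at $y$. It can be replaced by at most
two edges of total length at most $4t\ell$, whose endpoints have
$r\le\rho(y)+4t\ell$. Their leader edges weigh at most $20t\ell+4\rho(y)$.
Summing over the segments proves \eqref{eq:leaders}.

Now apply Lemma~\ref{lem:grow} to Step~1. An edge of $X$ of weight $w$ can be
replaced either by a walk in $H$ of length at most $2tw$, or by two pivot
edges and a forwarded edge, of total length at most $(4t+1)w$. So $u$ and $v$
are joined by a walk $W$ of length at most $5t\lambda$, made of edges of $H$
and forwarded edges.

For (a), every node within distance $5t\lambda$ of $u$ in $H$ is close to $u$.
By \eqref{eq:close} and the definition of $\rho(u)$, no such node is in $T$.
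Hence $W$ has no forwarded edge, and \eqref{eq:close} applies to $u,v$.

For (b), if $W$ has no forwarded edge, then \eqref{eq:leaders} gives the bound
$200t^2\lambda+40t^2\lambda$. Otherwise every maximal portion of $W$ inside $H$
has an endpoint in $T$. Apply \eqref{eq:leaders} to each portion, with that
endpoint as $y$, and keep the forwarded edges. The total is at most
$200t^2\lambda$.
\end{proof}

We now fix the parameters. Let $2\le\kappa\le\log n$. Choose a large integer
constant $g$ with $g^\eta\ge15360$, and let $t=8g$. For a constant $c$ that is
sufficiently large in terms of $t$, let
\[
b_0=\lceil c\,n^{1/(4\kappa)}\rceil,\qquad M=nb_0^4,\qquad
b_i=\min\{b_0^{\,g^i},\lfloor M^{1/5}\rfloor\},\qquad N_i=M/b_i^4 .
\]
Thus $M=O(n^{1+1/\kappa})$. Let $L$ be the first index with
$b_L=\lfloor M^{1/5}\rfloor$. The \emph{hierarchy} is defined by
$(U_0,X_0)=(V,E)$ and
\[
(U_{i+1},X_{i+1})=\text{\tt STAGE}(U_i,X_i,b_i),\qquad 0\le i\le L.
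\]
Since $\log M/\log b_0\le4\kappa+4$, we have $L\le\log_g\kappa+O(1)$. Also
$C=15360g^2\le g^{2+\eta}$, so
\[
\alpha:=C^{L+1}=O(\kappa^{2+\eta}).
\]

\begin{lemma}\label{lem:size}
With high probability, for every $i\le L$ we have $|U_i|\le N_i$ and Stage $i$
involves at most $2N_i$ nodes. Moreover, $U_{L+1}=\emptyset$.
\end{lemma}
\begin{proof}
We have $|U_0|=N_0$. Assume that $|U_i|\le N$, where $N=N_i$ and $b=b_i$. We
claim that each of the $3t$ calls of {\tt SAMPLE} in the stage creates at most
$Nb^{-t}$ copies. By induction over the calls, this keeps the number of nodes
below $2N$. Condition on all earlier calls. The lists of the current call
are then fixed, and a full list has no marked center with probability at
most $e^{-\sqrt b}$. If $b\ge\log^3n$, a union bound shows that no copy is
created at all.

Suppose that $b<\log^3n$, so that $N\ge n/\log^{12}n$. Call a pair $(z,j)$
\emph{popular} if $z$ occurs in at least $N^{0.1}$ full lists of scale $j$.
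There are at most $2bN^{0.9}$ popular pairs. Every other copy is due to an
unmarked full list in which no entry is popular for the scale of that list.
Let $Y$ be the number of these lists, so that $\mathbb EY\le2Ne^{-\sqrt b}$.
Each stage multiplies the largest weight by at most $n^{O(1)}$, so there are
$O(\log^2n)$ scales. Hence each of the at most $2N$ independent marks changes
$Y$ by $O(N^{0.1}\log^2n)$. By the bounded-differences inequality
\cite{McD89},
\[
\Pr[\,Y>\mathbb EY+N^{0.9}\,]\le\exp(-\Omega(N^{0.6}/\log^4n)).
\]
The number of copies is then at most
$2Ne^{-\sqrt b}+(2b+1)N^{0.9}\le Nb^{-t}$, since $b\ge c$. This proves the claim.

A node of $T$ that is not a copy created in this stage was marked $t$ times in
a row by one of the three procedures. The expected number of such nodes is
at most $3Nb^{-t/2}=3Nb^{-4g}$. By a Chernoff bound, with high probability,
\[
|T|\le6Nb^{-4g}+O(\log n)+3tNb^{-t}.
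\]
For $i<L$ this is at most $N_{i+1}$, because
$N_{i+1}\ge\max\{Nb^{4-4g},M^{1/5}\}$. For $i=L$ there are no copies and
$3Nb^{-4g}=n^{-\Omega(g)}$, so $T$ is empty with high probability.
\end{proof}

The \emph{records} of the hierarchy are its list entries, its pivots, the
edges of the graphs $F'$, the finite values $\rho(x)$, and the leaders. The
\emph{value} of a record is the associated cost, weight or distance. The
multisets $X_i$ are not among the records. By Lemma~\ref{lem:size} there are
$O(\sum_iN_ib_i)=O(M)$ records, and all of them have $O(1)$ fields. From now
on we assume that the conclusion of that lemma holds.

\subsection{Approximation to $k$-center}

Given $\Lambda\ge1$, we want centers that are more than $\Lambda$ apart and
cover $V$ with small radius. Let $\lambda_i=C^i\Lambda$ and $w_i=10t\lambda_i$.

Every $v\in V$ climbs the hierarchy from $v_0=v$. If $\rho(v_i)\le tw_i$ in
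Stage $i$, it moves to $v_{i+1}=\lead(v_i)$. Otherwise it \emph{stops}, which
happens by Stage $L$ because $U_{L+1}$ is empty. If $v$ stops at Stage $i$, then
$D_t(v_i)>tw_i$. So there is a least $s<t$ with $D_{s+1}(v_i)>(s+1)w_i$, and
this $s$ satisfies $D_s(v_i)\le sw_i$. The \emph{rank} of $v$ is $(i,s)$. Ranks
are ordered lexicographically.

\begin{algorithm}[ht]
\caption{{\tt CENTERS}$(\Lambda)$}\label{alg:centers}
\DontPrintSemicolon
\nl Compute the rank of every node of $V$\;
\nl A node $u$ of rank $(i,s)$ is \emph{dominated} if some $v\in V$ of higher
rank has $\dist_F^\beta(u_i,v_i)\le w_i$ in Stage $i$. Let $u$ point to one
such $v$\;
\nl Put each undominated node $u$ of rank $(i,s)$ in the \emph{class}
$(i,s,p_s(u_i))$. Make this class adjacent to every other nonempty class
$(i,s,z)$ with $z\in B_s(u_i)$ and $c_s(u_i,z)\le tw_i$\;
\nl Find an independent set of classes such that every class is within
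$O(\log\log n)$ adjacencies of it\;
\Return a set $Z$ containing one node from each class of this set\;
\end{algorithm}

Step~4 of Algorithm~\ref{alg:centers} is a standard ruling-set computation,
which we recall. All classes start active, and $d=n$ bounds their degree.
While $d>\log^3n$, select each active class with probability
$\Theta(\log n/\sqrt d)$, and deactivate the unselected classes that have a
selected neighbor. With high probability, a surviving unselected class has
at most $\sqrt d$ active neighbors. A selected class retains only selected
neighbors, of which there are $O(\sqrt d\log n)$. So $d$ can be replaced by
$d^{0.9}$, and there are $O(\log\log n)$ iterations.

Next, each active class finds a prime $q$ modulo which its $O(\log n)$-bit
identifier differs from those of its active neighbors. One of the first
$O(\log^4n)$ primes has this property. The pairs
$(q,\text{identifier}\bmod q)$ form a proper coloring with $O(\log\log n)$ bits.
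For each bit position in turn, deactivate the classes with bit 1 that have
an active neighbor with bit 0. Two adjacent survivors would agree in all
bits, so the survivors are independent. In both phases, a deactivated class
points to a neighbor that survives the current iteration. These pointers
lead to a survivor in $O(\log\log n)$ steps.

\begin{theorem}\label{thm:centers}
With high probability, {\tt CENTERS}$(\Lambda)$ returns nodes at pairwise
distance greater than $\Lambda$, and its pointers assign every node of $V$ to
a center at distance $O(\alpha\Lambda\log\log n)$. It uses only records of value
at most $\alpha\Lambda$.
\end{theorem}
\begin{proof}
Suppose that distinct $u,v\in Z$ have $\dist(u,v)\le\Lambda$, and let the rank
$(i,s)$ of $u$ be at most that of $v$. Both nodes pass the stages before $i$,
so Lemma~\ref{lem:stage}(b) gives $\dist_{X_i}(u_i,v_i)\le\lambda_i$. Since $u$
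stops, Lemma~\ref{lem:stage}(a) gives $\dist_F^\beta(u_i,v_i)\le w_i$. As $u$ is
undominated, $v$ also has rank $(i,s)$. Therefore
\[
c_s(u_i,p_s(v_i))\le w_i+D_s(v_i)\le(s+1)w_i<D_{s+1}(u_i).
\]
By \eqref{eq:list}, the classes of $u$ and $v$ are equal or adjacent. This
contradicts the choice of $Z$.

All thresholds used in Stage $i$ are at most $tw_i$, and
$\sum_{i\le L}tw_i\le\alpha\Lambda/2$. This proves the claim about records. By
soundness, it also shows that a dominated node is within $2\alpha\Lambda$ of the
node to which it points, and that nodes in equal or adjacent classes are
within $4\alpha\Lambda$ of each other. A chain of dominations has at most
$t(L+1)=O(\log\log n)$ steps, and so does a chain of class pointers.
\end{proof}

\begin{corollary}\label{cor:kcenter}
Let $G$ be connected, $1\le k<n$ and $f\ge2$. Run {\tt CENTERS}$(\Lambda)$ for
$\Lambda=2,2f,2f^2,\dots$ until at most $k$ centers are returned. With high
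probability this happens for some $\Lambda\le2f\ROPT(k)$, and the result is an
$O(f\alpha\log\log n)$-approximation to $k$-center.
\end{corollary}
\begin{proof}
Once $\Lambda\ge2\ROPT(k)$, each cluster of an optimal solution contains at most
one returned center. The radius is bounded by Theorem~\ref{thm:centers}.
\end{proof}

\section{Diameter estimation}\label{sec:diameter}

The records form a distance oracle. To answer a query $u,v\in V$, set
$u_0=u$ and $v_0=v$, and follow the leaders of both nodes as long as they are
available. At Stage $i$, test the $2t$ memberships $p_s(u_i)\in B_s(v_i)$ and
$p_s(v_i)\in B_s(u_i)$. Each successful test gives a candidate, namely the cost
of the link plus $\sum_{i'<i}(r(u_{i'})+r(v_{i'}))$. Let $\est_\Lambda(u,v)$ be
the least candidate obtained from records of value at most $\alpha\Lambda$, or
$\infty$ if there is none.

\begin{theorem}\label{thm:oracle}
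For all $u,v\in V$ we have $\est_\Lambda(u,v)\ge\dist(u,v)$. If
$\dist(u,v)\le\Lambda$, then $\est_\Lambda(u,v)\le\alpha\,\dist(u,v)$.
\end{theorem}
\begin{proof}
Every candidate is the length of a walk of sound edges, which gives the lower
bound. Let $d=\dist(u,v)\le\Lambda$. Apply Lemma~\ref{lem:stage} to Stages
$0,1,\dots$ with $\lambda=C^id$. As long as case (b) applies, we have
$r(u_i)+r(v_i)\le20t^2C^id$ and $\dist_{X_{i+1}}(u_{i+1},v_{i+1})\le C^{i+1}d$.
Case (b) cannot apply at Stage $L$, where $\rho$ is infinite. So at some stage
$i$ case (a) applies, possibly after exchanging $u$ and $v$, and gives a link
at cost $20t^2C^id$. The resulting candidate is at most
$20t^2d\sum_{i\le L}C^i\le\alpha d$. Each record that it uses has value at most
$\alpha d\le\alpha\Lambda$.
\end{proof}

It is not necessary to take $\Lambda$ as large as the diameter. Suppose that
$G$ is connected and that every node $v$ is assigned to a center $z(v)\in Z$ at
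distance at most $R'$, where $R'\ge1$. Form a graph $Q$ on $Z$ with two kinds of
edges. Every edge $\{u,v\}$ of $G$ of weight $w$ gives an edge $\{z(u),z(v)\}$ of
weight $w+2R'$. These form a weighted quotient graph, as in
\cite{Meyer08,CPPU15}. In addition, every pair $z,z'\in Z$ gets an edge of
weight $\est_{3R'}(z,z')$, if this is finite. Define
\[
d'(u,v)=\min\{\,\est_{3R'}(u,v),\ 2R'+\dist_Q(z(u),z(v))\,\}.
\]

\begin{theorem}\label{thm:quotient}
For all $u,v\in V$, we have $\dist(u,v)\le d'(u,v)\le(4\alpha+5)\dist(u,v)$.
\end{theorem}
\begin{proof}
The edges of $Q$ are sound, which gives the lower bound. Let $d=\dist(u,v)$. If
$d\le3R'$, use Theorem~\ref{thm:oracle}. Otherwise divide a shortest path into
pieces. Each piece is a maximal subpath of length at most $R'$, followed by
one more edge unless $v$ has been reached. All pieces but the last are longer
than $R'$, so there are at most $d/R'+1\le4d/(3R')$ of them. The centers of the
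two ends of each subpath are within $3R'$ of each other. A piece whose extra
edge has weight $w$ can thus be followed in $Q$ at cost at most
$3\alpha R'+w+2R'$. Hence
\[
d'(u,v)\le2R'+d+\tfrac43(3\alpha+2)d\le(4\alpha+5)d.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:diameter}
For any node $u$, the value $\Delta'=2\max_vd'(u,v)$ satisfies
$\Delta\le\Delta'=O(\alpha\Delta)$.
\end{corollary}
\begin{proof}
The eccentricity of $u$ lies between $\Delta/2$ and $\Delta$.
\end{proof}

\section{Distributed implementation and performance analysis}\label{sec:mr}

We use the \MR\ model of \cite{PPRSU12}. In each round the data are grouped by
key, and each group is processed by a reducer with $M_L$ words of memory. At
most $M_G$ words are in use overall. Throughout, $M_L=\Theta(n^\epsilon)$ for a
constant $\epsilon\in(0,1)$. This is the strongly sublinear regime of
massively parallel computation.

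\begin{fact}[\cite{GSZ11,PPRSU12}]
Sorting and segmented prefix sums on $N$ items take $O(\log_{M_L}N)$ rounds and
$O(N)$ global space.
\end{fact}

For polynomially many items this is $O(1)$ rounds. These primitives also let
us remove duplicates, keep the first $b$ items of each group, and join two
tables in space proportional to the input and the output. In particular, a
list need not fit in one reducer.

To \emph{process scale $j$} in a stage means to compute all its records of
value at most $2^j$, and to emit the edges of $X^+$ of scale $j$. The marks of a
node, for all calls of a stage, are drawn when it enters that stage and are
then kept. A copy $(z,j)$ is created, with a fresh identifier, when scale $j$
is processed. It plays no role earlier, because all edges incident to it
have scale at least $j$.

\begin{lemma}\label{lem:scale}
Suppose that Stage $i$ has processed the scales below $j$ and has received the
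edges of $X_i$ of scale $j$. Then it can process scale $j$ in $O(1)$ rounds. It
holds an edge of $X_i$ of weight $w$ only from the scale of $w$ through the
scale of $(2t+1)w$. It uses $O(1)$ words per edge held, and $O(N_ib_i^3)$
further words.
\end{lemma}
\begin{proof}
Write $N=N_i$ and $b=b_i$, and recall that $t$ and $\beta$ are constants. In a call
of {\tt SAMPLE}, the list entries of cost at most $2^j$ determine all full lists
of scale at most $j$. With the marks, they determine all pivots of value at
most $2^j$, and these can be found by sorting. It remains to compute the list
entries, taking the calls in order.

\emph{Step 1.} In the frugal variant, every term contributed by an edge of
weight $w$ lies between $w$ and $tw$. So all terms of scale $j$ come from edges
that are being held, and from pivots of the previous call of value at most
$2^j$. We merge these terms into the old lists and keep the first $b$ distinct
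centers. When $j$ is the scale of $(2t+1)w$, the condition for forwarding the
edge can be tested. The edge is then forwarded or dropped.

\emph{Searches with few edges.} In the remaining steps we need, at each node,
the first $b$ centers in order of cost over walks with a constant number of
edges. We run Bellman--Ford iterations, and truncate every list to $b$ distinct
centers after each iteration. This is exact. Indeed, suppose that the best
walk from $x$ to $z$ continues through a neighbor $y$, and that $b$ centers
precede $z$ at $y$ in the previous iteration. Then the same centers precede $z$
at $x$. Entries of cost at most $2^j$ depend only on edges and initial costs of
value at most $2^j$. The graphs searched have $O(Nb)$ edges, so an iteration
takes $O(1)$ rounds and $O(Nb^2)$ space.

\emph{Step 2.} Consider call $s$ of {\tt SHORTCUT}, with metric $c=c_s$ and lists
$B$. Let $A(y)$ hold the first $b$ nodes of $S_s$ in the order of
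$\dist_{F_s}^{\beta_s}(y,\cdot)$. A search as above gives its entries of cost at
most $2^j$.

If $z\in B(x)$ and $y$ lies on a shortest path from $x$ to $z$ in the complete
graph on $S_s$, then $y\in B(x)$ and $z\in B(y)$. The first claim holds because
weights are positive. The second holds because any node preceding $z$ at $y$
also precedes it at $x$.

Now let $z\in B(x)$ with $0<c(x,z)\le2^j$. A shortest path from $x$ to $z$ has an
edge $(y,y')$ with $c(x,y)\le2^{j-1}$ and $c(y',z)\le2^{j-1}$. By the preceding
paragraph, $y\in B(x)$, $y'\in B(y)$ and $z\in B(y')$. Furthermore $y'\in A(y)$,
because $c(y,\cdot)\le\dist_{F_s}^{\beta_s}(y,\cdot)$, with equality at $y'$. The
entries $y\in B(x)$ and $z\in B(y')$ have cost zero or are known from the previous
scale.

We therefore form all $O(Nb^3)$ combinations of a known entry of $B$, an entry of
$A$, and a known entry of $B$. For each $x$ we keep the first $b$ distinct endpoints
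of total cost at most $2^j$. Every required entry is found with its exact cost,
and no cost is underestimated. So the result is exactly the required part
of $B(x)$. In particular, no error accumulates from scale to scale.

\emph{Steps 3--5.} For call $s$ of Step~3, start each node $u$ with the single
entry $p_s(u)$, at cost $D_s(u)$, and run $\beta$ iterations on $F$. For Step~4, run
$\beta+3$ iterations on $F'$ from $T$, with lists of length one. The leader edges
of scale $j$ are then obtained by a join.
\end{proof}

\begin{lemma}\label{lem:pipeline}
With high probability, all records of value at most $2^J$, where $J=O(\log n)$,
can be computed in $O(J+L+1)$ rounds and $O(m+M)$ global space. The computation
can be resumed at a cost of $O(1)$ rounds per additional scale.
\end{lemma}
\begin{proof}
Divide time into periods of $O(1)$ rounds. In period $q$, every Stage $i\le q$
processes scale $q-i$. The edges it needs were emitted by Stage $i-1$ in the
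preceding period, or belong to the input if $i=0$. By Lemma~\ref{lem:scale}, the
required records are ready after period $J+L$.

Apart from the edges of the $X_i$, the space is
$O(\sum_iN_ib_i^3)=O(\sum_iM/b_i)=O(M)$. Every edge of an $X_i$ descends, by repeated
forwarding, from an input edge or from a leader edge. There are
$m+O(\sum_iN_ib_i)=O(m+M)$ such origins. An edge is forwarded at most once, and it
is discarded when this happens. So only one descendant of each origin is
stored at any time.
\end{proof}

\begin{theorem}\label{thm:tradeoff}
Let $G$ be an undirected graph with polynomially bounded positive integer
weights. Let $\epsilon,\eta\in(0,1)$ be constants, $2\le\kappa\le\log n$, and
$1\le\Lambda\le n^{O(1)}$. On \MR\ with $M_G=O(m+n^{1+1/\kappa})$ and
$M_L=\Theta(n^\epsilon)$, with high probability, one can build in
\[
O(\log\Lambda+\log\kappa)
\]
rounds an oracle of size $O(n^{1+1/\kappa})$ that never underestimates a distance
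and has stretch $O(\kappa^{2+\eta})$ on all distances at most $\Lambda$. It answers a
batch of $O(M_G)$ queries in $O(\log\kappa)$ rounds. If $G$ is connected, an oracle
for all distances and an $O(\kappa^{2+\eta})$-approximation to $\Delta$ are obtained
in $O(\log\Delta+\log\kappa)$ rounds, without knowledge of $\Delta$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:pipeline} with $J=\lceil\log(\alpha\Lambda)\rceil$, and then
Theorem~\ref{thm:oracle}. Both $L+1$ and $\log\alpha$ are $O(\log\kappa)$. A batch of
queries needs $O(t)$ joins per stage.

For the last claim, fix a node $u$ and extend the computation to
$\Lambda=\kappa,\kappa^2,\dots$, until $\est_\Lambda(u,v)\le\Lambda/2$ for all $v$. This
condition implies $\Delta\le\Lambda$, and it holds once $\Lambda\ge2\alpha\Delta$. Each
extension and test takes $O(\log\kappa)$ rounds. Return $2\max_v\est_\Lambda(u,v)$.
\end{proof}

We can now prove the main result.

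\begin{theorem}\label{thm:main}
Let $G$ be a connected undirected graph with polynomially bounded positive
integer weights, and let $\epsilon,\eta\in(0,1)$ be constants. On \MR\ with
$M_G=\Theta(m)$ and $M_L=\Theta(n^\epsilon)$, the following hold with high probability.
\begin{enumerate}
\item[(a)] For any $1\le k<n$, an $O(\log^{2+\eta}n)$-approximate solution to
$k$-center, with an assignment of nodes to centers, is computed in
$O(\log\ROPT(k)+\log\log n)$ rounds.
\item[(b)] Let $R=\ROPT(\lfloor n^{\epsilon/2}\rfloor)$. In $O(\log R+\log\log n)$
rounds one computes a distance oracle of size $O(n)$ and stretch
$O(\log^{2+\eta}n)$, its estimates from a given source to all nodes, and a value
$\Delta'$ with $\Delta\le\Delta'=O(\Delta\log^{2+\eta}n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Build the hierarchy with $\kappa=\log n$, so that $M=O(n)$, and with $\eta/3$ in place
of $\eta$.

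Given the records, {\tt CENTERS} takes $O(\log\log n)$ rounds and linear space.
The climb takes $O(L+1)$ rounds. All nodes of $V$ that reach the same node of
$U_i$ have the same rank. That node stores one of them during the climb, and
learns the rank in a pass back down. For Step~2, and for all ranks $(i,s)$ in
parallel, run $\beta$ Bellman--Ford iterations on the graph $F$ of Stage $i$,
starting from the reached nodes of higher rank. The graph of Step~3 has at
most one edge per list entry. Each iteration of Step~4, and each step along
the pointers, takes $O(1)$ rounds.

For (a), apply Corollary~\ref{cor:kcenter} with $f=\lceil\log^{\eta/3}n\rceil$,
resuming the pipeline between trials. There are
$O(1+\log\ROPT(k)/\log\log n)$ trials, of $O(\log\log n)$ rounds each. The
approximation factor is $O(f\alpha\log\log n)=O(\log^{2+\eta}n)$.

For (b), run (a) with $k=\lfloor n^{\epsilon/2}\rfloor$. Let $R'$ be the bound on the
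radius given by Theorem~\ref{thm:centers} in the last trial, so that
$\log R'=O(\log R+\log\log n)$. Extend the records to value $3\alpha R'$ and query
all pairs of centers. Keep only the lightest of any parallel edges of $Q$.
Then $Q$ has $O(n^\epsilon)$ edges, and one reducer computes all its distances.
The oracle consists of the records, the assignment and these distances.
Theorem~\ref{thm:quotient} and Corollary~\ref{cor:diameter} complete the proof.
\end{proof}

The dependence on $\log\Lambda$ is conditionally optimal for the decomposition
itself. If $\Lambda$ is at least the diameter of every component, then
{\tt CENTERS}$(\Lambda)$ returns one center per component and labels the components.
Assuming that $\Omega(\log n)$ rounds are needed to tell one cycle from two, this
task requires $\Omega(\log\Lambda)$ rounds for
$\log^{1+\Omega(1)}n\le\Lambda\le n$ \cite{BDELM19}.

We close with two consequences of allowing more space. In the first, the
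number of rounds depends on hop counts and not on weights, as sought in the
concluding section of \cite{CPPU15}.

\begin{corollary}
Let $G$, $M_L$ and $\eta$ be as in Theorem~\ref{thm:main}. The following hold with
high probability.
\begin{enumerate}
\item[(a)] Given $h\le n$, in $O(\log h+\log\log n)$ rounds and $O(m\log n)$ space one
can build an oracle with stretch $O(\log^{2+\eta}n)$ for all pairs that have a
shortest path of at most $h$ edges.
\item[(b)] For constants $\gamma,\xi\in(0,1)$, in $O(1+\log\Delta)$ rounds and
$O(mn^\gamma)$ space one can approximate the distances from a source within
$1+\xi$, and hence the diameter within $2+2\xi$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) For each of the $O(\log n)$ relevant powers of two $x$, replace every weight $w$
by $\lceil wh/x\rceil$. Apply Theorem~\ref{thm:tradeoff} to these graphs in parallel,
with $\kappa=\log n$ and $\Lambda=2h$. Multiply the estimates by $x/h$ and return the
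least. No distance is underestimated. A path of at most $h$ edges and length
$d\in(x/2,x]$ has rounded length at most $2h$, so its endpoints get an estimate of
at most $2\alpha x\le4\alpha d$.

(b) Run {\tt SHORTCUT}$(G,\xi)$ with $b=\lceil n^{\gamma/3}\rceil$ and a sufficiently
large constant $t$. With high probability no copy is created and $S_t$ is empty.
By Lemma~\ref{lem:shortcut}, $\dist^\beta_{F_t}$ then approximates all distances
within $1+\xi$. As in Lemma~\ref{lem:scale}, each scale takes $O(1)$ rounds and
$O(mb+nb^3)$ space. After scale $j$, run $\beta$ Bellman--Ford iterations from the
source, and stop if all estimates are at most $2^{j-1}$. At that point every walk
given by the lemma for this source has length at most $2^j$, so its edges are
present. The test succeeds once $2^j\ge4\Delta$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

On connected undirected graphs with polynomial integer weights, the diameter,
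single-source distances and $k$-center have randomized polylogarithmic
approximations in linear space and $O(\log\Delta+\log\log n)$ MapReduce rounds.
The diameter in this bound can be replaced by an optimal cluster radius.

The results are asymptotic. The constants grow quickly as $\eta$ decreases, and we
have run no experiments. Unlike the clusters of \cite{CPPU15}, ours need not be
connected, since their radius is measured in the whole graph. The exponent 2
in the stretch comes from the two runs of {\tt GROW} in each stage, and we do not
know whether one of them can be avoided. It is also open whether sparse graphs
admit a constant-factor approximation within the same space and rounds.

\begin{thebibliography}{99}\small

\bibitem{ASSWZ18} A.~Andoni, Z.~Song, C.~Stein, Z.~Wang, and P.~Zhong.
Parallel graph connectivity in log diameter rounds. In \emph{FOCS}, 2018.

\bibitem{ASZ20} A.~Andoni, C.~Stein, and P.~Zhong. Parallel approximate
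undirected shortest paths via low hop emulators. In \emph{STOC}, 2020.

\bibitem{AGLP89} B.~Awerbuch, A.~V. Goldberg, M.~Luby, and S.~A. Plotkin.
Network decomposition and locality in distributed computation. In
\emph{FOCS}, 1989.

\bibitem{BS07} S.~Baswana and S.~Sen. A simple and linear time randomized
algorithm for computing sparse spanners in weighted graphs. \emph{Random
Structures \& Algorithms}, 30(4), 2007.

\bibitem{BDELM19} S.~Behnezhad, L.~Dhulipala, H.~Esfandiari, J.~{\L}\k{a}cki,
and V.~Mirrokni. Near-optimal massively parallel graph connectivity. In
\emph{FOCS}, 2019.

\bibitem{BDGMN21} A.~S. Biswas, M.~Dory, M.~Ghaffari, S.~Mitrovi\'c, and
Y.~Nazari. Massively parallel algorithms for distance approximation and
spanners. In \emph{SPAA}, 2021.

\bibitem{CPPU15} M.~Ceccarello, A.~Pietracaprina, G.~Pucci, and E.~Upfal.
Space and time efficient parallel graph decomposition, clustering, and
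diameter approximation. In \emph{SPAA}, 2015. arXiv:1407.3144.

\bibitem{CPPU16} M.~Ceccarello, A.~Pietracaprina, G.~Pucci, and E.~Upfal.
A practical parallel algorithm for diameter approximation of massive
weighted graphs. In \emph{IPDPS}, 2016.

\bibitem{CDKL19} K.~Censor-Hillel, M.~Dory, J.~H. Korhonen, and
D.~Leitersdorf. Fast approximate shortest paths in the congested clique. In
\emph{PODC}, 2019.

\bibitem{CQ26} Y.-J. Chang and S.~Quek. Improved massively parallel shortest
path computation. arXiv:2610.16787, 2026.

\bibitem{CHL01} K.~W. Chong, Y.~Han, and T.~W. Lam. Concurrent threads and
optimal parallel minimum spanning trees algorithm. \emph{J. ACM}, 48(2), 2001.

\bibitem{Cohen00} E.~Cohen. Polylog-time and near-linear work approximation
scheme for undirected shortest paths. \emph{J. ACM}, 47(1), 2000.

\bibitem{DN19} M.~Dinitz and Y.~Nazari. Massively parallel approximate
distance sketches. In \emph{OPODIS}, 2019.

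\bibitem{DM24} M.~Dory and S.~Matar. Massively parallel algorithms for
approximate shortest paths. In \emph{SPAA}, 2024.

\bibitem{EN19} M.~Elkin and O.~Neiman. Hopsets with constant hopbound, and
applications to approximate shortest paths. \emph{SIAM J. Comput.}, 48(4), 2019.

\bibitem{GV07} B.~Gfeller and E.~Vicari. A randomized distributed algorithm
for the maximal independent set problem in growth-bounded graphs. In
\emph{PODC}, 2007.

\bibitem{GSZ11} M.~T. Goodrich, N.~Sitchinava, and Q.~Zhang. Sorting,
searching, and simulation in the MapReduce framework. In \emph{ISAAC}, 2011.

\bibitem{HS85} D.~S. Hochbaum and D.~B. Shmoys. A best possible heuristic for
the $k$-center problem. \emph{Math. Oper. Res.}, 10(2), 1985.

\bibitem{HP19} S.-E. Huang and S.~Pettie. Thorup--Zwick emulators are
universally optimal hopsets. \emph{Inform. Process. Lett.}, 142, 2019.

\bibitem{Li20} J.~Li. Faster parallel algorithm for approximate shortest
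path. In \emph{STOC}, 2020.

\bibitem{Linial92} N.~Linial. Locality in distributed graph algorithms.
\emph{SIAM J. Comput.}, 21(1), 1992.

\bibitem{McD89} C.~McDiarmid. On the method of bounded differences. In
\emph{Surveys in Combinatorics}, 1989.

\bibitem{Meyer08} U.~Meyer. On trade-offs in external-memory
diameter-approximation. In \emph{SWAT}, 2008.

\bibitem{PPRSU12} A.~Pietracaprina, G.~Pucci, M.~Riondato, F.~Silvestri, and
E.~Upfal. Space-round tradeoffs for MapReduce computations. In \emph{ICS}, 2012.

\bibitem{TZ05} M.~Thorup and U.~Zwick. Approximate distance oracles.
\emph{J. ACM}, 52(1), 2005.

\end{thebibliography}
\end{document}
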